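\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,float}
\floatstyle{ruled}
\newfloat{algorithm}{H}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Note}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\acc}{\epsilon_{acc}}
\newcommand{\tphi}{\tilde{\phi}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sign}{\mathrm{sign}}

\title{Life-Long Learning over Arbitrary Hidden Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A life-long learner should improve with experience by discovering features that its tasks share. Existing guarantees rest on a model of those features: they are linear and the data is log-concave, or they are monomials with anchor variables, or they come from a known class over which many tasks can be fit jointly. We show that when the tasks have a common input distribution, no such model is needed. Suppose the targets are linear separators of margin $\gamma$ over a hidden feature map, where both the map and the distribution are arbitrary. We give a polynomial-time streaming algorithm that hands $O(1/(\gamma^2\eps))$ of the tasks to a black-box single-task learner, builds features from the classifiers that come back, and learns every other task to error $\eps$ from $\tilde O(1/(\gamma^2\eps))$ labeled examples. The first bound is optimal up to a constant factor. The second is optimal up to a logarithmic factor even for a learner who is given the hidden features. We also give a polynomial-time algorithm for sparse combinations of many hidden features, and a nearly optimal algorithm for halfspaces over $k$ hidden features with no margin, whose running time is exponential in $\mathrm{poly}(k/\eps)$. As consequences, we obtain efficient life-long learning of conjunctions and approximate sparse Boolean autoencoders without any anchor assumption.
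\end{abstract}

\section{Introduction}

The promise of life-long learning \cite{TM95,Baxter00} is that a learner who meets many related problems will work out what they have in common, and will then need little data for each new one. The usual way to make this precise is to posit a shared feature map $\phi$, with every target a simple function of $\phi(x)$. Theorems in this setting begin by saying what $\phi$ looks like. Balcan, Blum and Vempala \cite{BBV15} give efficient algorithms when $\phi$ is linear and the inputs are isotropic log-concave, and when $\phi$ consists of monomials that each own an ``anchor'' variable. Later work allows richer classes of maps, given an oracle that recovers hidden units \cite{CLV22} or fits many tasks jointly \cite{WZV25}. But the features one most wants to share are often the ones nobody can describe, and fitting even one task on top of them may be very expensive.

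In this paper we ask what can be done when nothing at all is known about $\phi$. Specifically, $m$ classification problems arrive one at a time, in any order, over a common and arbitrary input distribution. We have a single-task learner that can solve any one of them ``from scratch.'' It might train a deep network, ask membership queries, or consult a person. It returns an accurate classification rule that we can evaluate but cannot look inside. We want to call it rarely and to solve all the other problems from few labels. As in \cite{BBV15} the setting is streaming, so the data for a problem is gone once we move on.

Our main result (Section~\ref{se:margin}) is that ignorance of $\phi$ then costs only a fixed number of calls. If the targets have margin $\gamma$ over some feature map, a polynomial-time algorithm learns $O(1/(\gamma^2\eps))$ of them from scratch and each of the rest from $\tilde O(1/(\gamma^2\eps))$ labeled examples. Neither bound depends on the input dimension, the number of hidden features, or their complexity. The algorithm maintains an explicit feature map, computed from the stored rules, and solves new problems by running Perceptron over it. For example, it learns conjunctions of $k$ hidden monomials under any distribution and with no anchors, although finding $k$ such monomials is NP-hard (see \cite{BBV15}).

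The difficulty is that a rule reveals only the \emph{sign} of a linear function of $\phi$. We have no weight vectors whose span we could track. So in place of the rule we use its \emph{residual}, which records where our current features fail to explain it. A residual is nearly uncorrelated with our features, and it is noticeably correlated with the hidden ones. We then choose a linear transformation of the residuals by optimizing a log-determinant potential. Each failure raises this potential a little, but it raises a lower bound on the potential, coming from $\phi$, by more. This can happen only a bounded number of times.

In Section~\ref{se:sparse} we let there be a large number $r$ of hidden features, or of hidden feature maps, with each target using only a few. Residuals again give a polynomial-time algorithm, and the number of labels per problem grows only as $\log r$. Viewing images as targets and pixels as examples, this yields sparse Boolean autoencoders with a threshold decoder and no anchor sets.

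In Section~\ref{se:nomargin} we drop the margin. For halfspaces over $k$ arbitrary features, $\tilde O(k/\eps)$ calls and $\tilde O(k/\eps)$ labels per problem suffice, and the learner remembers nothing but the rules. It was asked in \cite{BBV15} whether life-long learning of halfspaces with such a memory is possible beyond log-concave-like distributions. This gives a positive answer whenever the problems share a distribution. The running time here is $2^{\mathrm{poly}(k/\eps)}$, and we do not know how to make it polynomial. Section~\ref{se:lower} shows that the number of calls is optimal in all three settings, up to a factor $\log(1/\eps)$ in the last. It also shows that the common distribution cannot simply be dropped.

\subsection{Related Work}

For $m$ halfspaces in a $k$-dimensional subspace of $\R^n$, the bound stated in \cite{BBV15} is $\tilde O(nk^2/\eps^2+mk/\eps)$ examples. Cao, Liu and Vempala \cite{CLV22} improve the first term to $nk^{1.5}/\eps$. They also treat nonlinear features, assuming the single-task learner returns hidden features. Both papers need error to be proportional to angle. In return, \cite{BBV15} allows each problem its own distribution, which we do not. Wang, Zhang and Vinayak \cite{WZV25} assume a common distribution, as we do, and handle general known classes of representations by running multi-task empirical risk minimization on stored samples. Statistical guarantees are known for learning a kernel from a known family \cite{PB15} and for learning a sparse linear dictionary \cite{MPR13}. An efficient algorithm is known when the shared features are input coordinates \cite{BBTUZ23}.

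Using the outputs of old classifiers as features is a familiar heuristic \cite{TSF10}. The closest theoretical work is by Pentina and Urner \cite{PU16}, who solve new tasks by weighted majority votes over old rules. Their bound is in terms of how many tasks are far from all such votes over earlier tasks. We bound the number of calls from the mere existence of shared features.

The table of labels, with a row for each task and a column for each example, has large margin or low sign-rank. Predicting the entries of a fixed finite matrix of this kind is studied in \cite{SAJ04,HKS12,HPP16}. Section~\ref{se:nomargin} reduces our problem to that one, and uses the counting argument of \cite{SAJ04}. Our main theorem can also be read as a dual of the ``kernels as features'' theorem \cite{BBV06}. There, $O(1/(\gamma^2\eps))$ examples and access to the kernel yield good features. Here, the same number of rules do so with no access to the kernel.

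Several of our tools are borrowed. Residuals are the reweighted labels of boosting. Counting nearly orthogonal residuals is the idea behind characterizations of statistical query learning \cite{Feldman12,Szorenyi09} and the worst-case dictionary learning algorithm of Bhaskara and Tai \cite{BT19}, and Section~\ref{se:sparse} adapts it. The potential in Section~\ref{se:margin} is inspired by barrier arguments such as \cite{BSS12}, and the normalization it produces resembles Forster's transform \cite{Forster02}.

\section{Preliminaries}

There is an instance space $X$, a distribution $D$ over $X$, and a sequence of targets $f_1,\ldots,f_m:X\to\{-1,1\}$. We may draw unlabeled examples from $D$ at any time, and labeled examples for the current problem only. We may also learn the current problem \emph{from scratch}, which returns a rule $h:X\to\{-1,1\}$ of error at most $\acc$, a parameter we choose. Nothing else is assumed about $h$. With probability $1-\delta$ we must output a hypothesis of error at most $\eps$ for every problem. Our running times count each call to the single-task learner, and each evaluation of a rule, as one step. Our per-problem label counts exclude the labels used inside such calls.

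Throughout, $0<\eps,\delta\le1/2$, $0<\gamma\le1$, and $\alpha=\eps/128$. Expectations are over $x\sim D$ unless stated otherwise, and $\|g\|_D=(\E g^2)^{1/2}$. Vector norms are Euclidean unless marked. The hinge loss of a score $\sigma:X\to\R$ on $f$ is $L_f(\sigma)=\E(1-f\sigma)_+$. If $|\sigma|\le B$ everywhere and $h$ has error at most $\acc$ on $f$, then
\begin{equation}\label{eq:swap}
|L_f(\sigma)-L_h(\sigma)|\le 2B\acc .
\end{equation}

\begin{definition}\label{def:margin}
A \emph{feature map} is any measurable function from $X$ to the unit ball of a separable Hilbert space. A target $f$ has \emph{margin $\gamma$} over feature maps $\phi^1,\ldots,\phi^r$ if there are vectors $u^j$ with $\sum_j\|u^j\|\le1$ such that the score $\sigma=\frac1\gamma\sum_j u^j\cdot\phi^j$ has $L_f(\sigma)\le\alpha/4$.
\end{definition}

For $r=1$ this includes the usual condition that $f(x)\,(u\cdot\phi(x))\ge\gamma$ for all $x$. We will need two standard facts about a single problem.

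\begin{lemma}\label{lem:attempt}
Suppose a randomized procedure draws at most $s$ labeled examples and outputs a hypothesis. Using $O((s+1/\eps)\log(1/\delta'))$ labeled examples we can output a hypothesis or report failure, so that with probability $1-\delta'$: any hypothesis we output has error at most $\eps$, and we report failure only if the procedure has expected error greater than $\eps/8$.
\end{lemma}
\begin{proof}
Run the procedure $\lceil\log_2(2/\delta')\rceil$ times. If its expected error is at most $\eps/8$, then by Markov's inequality some run has error at most $\eps/4$, with probability $1-\delta'/2$. Test all runs on $O(\log(1/\delta')/\eps)$ fresh examples, and output any with empirical error at most $\eps/2$. By Chernoff bounds, with probability $1-\delta'/2$ every run of error at most $\eps/4$ passes and none of error above $\eps$ does.
\end{proof}

We call this \emph{attempting} the problem with the given procedure.

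\begin{lemma}\label{lem:perceptron}
Let $\tphi:X\to\R^T$ and $B\ge1$. Suppose that either (i) $\|\tphi(x)\|_2\le1$ for all $x$ and $W$ is the $\ell_2$ ball of radius $B$, or (ii) $\|\tphi(x)\|_\infty\le1$ for all $x$ and $W$ is the $\ell_1$ ball of radius $B$. There is a polynomial-time procedure that outputs a linear separator over $\tphi$, and has expected error at most $\eps/8$ whenever some $w\in W$ has $L_f(w\cdot\tphi)\le4\alpha$. It draws $O(B^2/\eps)$ examples in case (i), and $O(B^2\log(T+2)/\eps)$ in case (ii).
\end{lemma}
\begin{proof}
Let $q\ge2$. Suppose a sequence of examples has $\ell_q$ norms at most $\kappa$, and some vector of dual norm at most $B$ has total hinge loss $H$ on it. The number $M$ of mistakes of the $q$-norm Perceptron then satisfies $M\le H+\kappa B\sqrt{(q-1)M}$ \cite{Gentile03}, and so $M\le2H+(q-1)\kappa^2B^2$. Take $q=2$, $\kappa=1$ in case (i), and $q=2+\ln(T+1)$, $\kappa=e$ in case (ii). Stop after a uniformly random number of examples in $\{0,\ldots,s-1\}$. The expected error is at most $8\alpha+(q-1)\kappa^2B^2/s$. Since $8\alpha=\eps/16$, it suffices to take $s\ge16(q-1)\kappa^2B^2/\eps$.
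\end{proof}

\section{Life-long Learning of Large-Margin Separators}\label{se:margin}

Here we assume that the targets have margin $\gamma$ over a single hidden map $\phi$. The outline of the algorithm is the one used in \cite{BBV15}. We keep a feature map $\tphi$ and attempt each problem over it. If the attempt fails, we learn from scratch and update $\tphi$. Everything depends on the update. We first describe what we extract from a new rule, and then how the extracted functions are combined.

Let $\omega(z)=\min\{1,(1-z)_+\}$ and let $\ell(z)=\int_z^\infty\omega$, a smoothed hinge loss. Given a rule $h$, a bounded map $\tphi:X\to\R^T$ and a convex regularizer $R$, define
\[
J(w)=\E\,\ell(h\,w\cdot\tphi)+R(w),\qquad g_w(x)=\omega\big(h(x)\,w\cdot\tphi(x)\big)\,h(x).
\]
Our regularizers tend to infinity with $\|w\|$, so $J$ has a minimizer $w^*$. We call $g=g_{w^*}$ the \emph{residual} of $h$ against $\tphi$, and $p=\E|g|$ its \emph{mass}. Since $|g|\le1$ we have $\|g\|_D^2\le p$.

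\begin{lemma}\label{lem:residual}
Let $v=\E[g\tphi]$. Then:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $v$ is a subgradient of $R$ at $w^*$.
\item[(b)] $\frac12L_h(2w^*\cdot\tphi)+w^*\cdot v\le p$.
\item[(c)] $\E[g\sigma]\ge p-L_h(\sigma)$ for every bounded score $\sigma$.
\item[(d)] $\|g_w-g\|_D^2\le2(J(w)-J(w^*))$ for every $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first term of $J$ has gradient $-v$ at $w^*$, which gives (a). For (b), we have $\frac12(1-2z)_+\le\omega(z)(1-z)$ for all $z$; put $z=h\,w^*\cdot\tphi$ and take expectations. For (c), note that $|g|-g\sigma=|g|(1-h\sigma)\le(1-h\sigma)_+$. For (d), $\ell$ is convex with a $1$-Lipschitz derivative, so
\[
\ell(z')\ge\ell(z)-\omega(z)(z'-z)+\tfrac12(\omega(z')-\omega(z))^2 .
\]
Put $z=h\,w^*\cdot\tphi$ and $z'=h\,w\cdot\tphi$, take expectations, and add $R(w)\ge R(w^*)+v\cdot(w-w^*)$.
\end{proof}

When $R$ is small, (a) says that the residual is nearly uncorrelated with our own features. Part (b) says that it has large mass unless those features already explain $h$. Part (c) says that a residual of large mass is correlated with the hidden score $u\cdot\phi$, even though we never see that score.

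Now let $\Psi=(\psi_1,\ldots,\psi_T):X\to\R^T$ be a list of bounded functions, which will be rescaled residuals. The next lemma lets us bound their total correlation with \emph{every} feature map at once. For a bounded function $\lambda$ on $X$ with $\inf\lambda>0$, let $C_\lambda=\E[\Psi\Psi^\top/\lambda]$.

\begin{lemma}\label{lem:certificate}
If $C_\lambda\preceq I$, then $\sum_i\|\E[\psi_i\phi]\|^2\le\E\lambda$ for every feature map $\phi$.
\end{lemma}
\begin{proof}
Let $a_i=\E[\psi_i\phi]$ and $S=\sum_i\|a_i\|^2$. By Cauchy--Schwarz and $\|\phi\|\le1$,
\[
S^2=\Big(\E\Big[\phi\cdot\sum_i\psi_ia_i\Big]\Big)^2
\le\E\lambda\cdot\E\frac{\|\sum_i\psi_ia_i\|^2}{\lambda}
=\E\lambda\cdot\sum_{i,j}(C_\lambda)_{ij}\,a_i\cdot a_j\le\E\lambda\cdot S. \qedhere
\]
\end{proof}

Our plan is to keep $\E\lambda$ small as the list grows, and we use a barrier to leave room for future functions. Fix $\theta>0$. Call $\lambda$ \emph{feasible} if $\lambda\ge1$ everywhere and $C_\lambda\prec I$, and let
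\[
V(\lambda)=\E\lambda-\theta\ln\det(I-C_\lambda),\qquad P(\Psi)=\inf_{\lambda\text{ feasible}}V(\lambda).
\]
Note that $V(\lambda)\ge\E\lambda$, and that the empty list has $P=1$. Although $\lambda$ ranges over functions on all of $X$, the best one is described by a $T\times T$ matrix. For $G\succ0$ let
\[
\lambda_G(x)=\max\{1,\|G^{1/2}\Psi(x)\|\},\qquad \phi_G(x)=G^{1/2}\Psi(x)/\lambda_G(x).
\]
Thus $\phi_G$ applies a linear map to $\Psi$ and projects onto the unit ball. Finally, let $\rho(t)=\min_{\lambda\ge1}(\lambda+t/\lambda)$ for $t\ge0$, and let
\[
F(G)=\E\,\rho(\Psi^\top G\Psi)-\tr\,G+\theta\ln\det(G/\theta)+\theta T .
\]

\begin{lemma}\label{lem:dual}
$F$ is concave and has a unique maximizer $G^*\succ0$. The function $\lambda^*=\lambda_{G^*}$ satisfies $I-C_{\lambda^*}=\theta(G^*)^{-1}$ and $V(\lambda^*)=P(\Psi)$.
\end{lemma}
\begin{proof}
The minimum defining $\rho(t)$ is attained at $\lambda=\max\{1,\sqrt t\}$. Hence $\rho$ is concave, $\rho'(t)=1/\max\{1,\sqrt t\}$, and $\rho(t)\le2+2\sqrt t$. So $F$ is strictly concave, and it tends to $-\infty$ when any eigenvalue of $G$ tends to $0$ or $\infty$. It therefore has a unique maximizer, at which the gradient $C_{\lambda_G}-I+\theta G^{-1}$ vanishes. This is the first identity, and it shows that $\lambda^*$ is feasible.

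Now take any feasible $\lambda$, and let $A=(G^*)^{1/2}(I-C_\lambda)(G^*)^{1/2}/\theta$. Using $\rho(t)\le\lambda+t/\lambda$,
\[
F(G^*)\le\E\lambda-\theta\,\tr A+\theta\ln\det(G^*/\theta)+\theta T
=V(\lambda)+\theta(\ln\det A-\tr A+T)\le V(\lambda).
\]
Both inequalities are equalities when $\lambda=\lambda^*$, since then $A=I$. So $\lambda^*$ minimizes $V$.
\end{proof}

We call $\phi_{G^*}$ the \emph{normalization} of $\Psi$. It will be our internal representation. The reason is the following lemma: a new function that is nearly uncorrelated with the normalization can be added at little cost, however long the list already is.

\begin{lemma}\label{lem:step}
If $\psi$ is bounded, $\|\psi\|_D^2\le0.3$ and $\|\E[\psi\,\phi_{G^*}]\|^2\le0.3\,\theta$, then appending $\psi$ to $\Psi$ increases $P$ by at most $\theta$.
\end{lemma}
\begin{proof}
We use the old $\lambda^*$ for the longer list. With $c=\E[\psi\Psi/\lambda^*]$, the new matrix $I-C_{\lambda^*}$ is
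\[
\begin{pmatrix}\theta(G^*)^{-1}&-c\\-c^\top&1-\E[\psi^2/\lambda^*]\end{pmatrix}.
\]
Since $(G^*)^{1/2}c=\E[\psi\,\phi_{G^*}]$ and $\lambda^*\ge1$, the Schur complement of the upper left block is
\[
1-\E[\psi^2/\lambda^*]-\|\E[\psi\,\phi_{G^*}]\|^2/\theta\ \ge\ 0.4 .
\]
So $\lambda^*$ is still feasible, and $V(\lambda^*)$ has grown by at most $\theta\ln2.5<\theta$.
\end{proof}

\begin{algorithm}
{\bf Input}: $m,\gamma,\eps,\delta$. Set $\theta=\gamma^2\alpha/25$, $B=10/\gamma$, $\acc=\alpha/B$ and $\xi=\sqrt\theta/100$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Let $\Psi$ be the empty list and $\tphi$ the map with no coordinates.
\item For each problem, attempt it over $\tphi$ using Lemma~\ref{lem:perceptron}(i). If the attempt fails:
\begin{enumerate}
\item Learn a rule $h$ from scratch, and use it as the hypothesis for this problem.
\item Let $g$ be the residual of $h$ against $\tphi$ for $R(w)=\frac\theta2\|w\|^2$, and let $p$ be its mass. Append to $\Psi$ a function $\psi$ with $\|\psi-g/(2\sqrt p)\|_D\le\xi$.
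\item Replace $\tphi$ by a map $\phi_G$ that is within distance $\xi$ of the normalization of $\Psi$ at every $x$.
\end{enumerate}
\end{enumerate}
{\bf Output}: a hypothesis for each problem.
\caption{Life-long learning over a hidden feature map}\label{algo-margin}
\end{algorithm}

The tolerance $\xi$ is there because Steps 2(b) and 2(c) are carried out from samples. Both are convex problems that need only unlabeled examples (Lemma~\ref{lem:compute} in the appendix). Each $\psi$ is computed from one rule and the earlier $\psi$'s. So after $T$ failures the memory consists of $T$ rules and $O(T^3)$ numbers, and $\tphi(x)$ can be evaluated in time $O(T^3)$. We can now prove our main theorem, which also allows some targets to be unrelated to the rest.

\begin{theorem}\label{thm:margin}
Let $D$ be any distribution. Suppose that for some feature map $\phi$, all but $b$ of the targets have margin $\gamma$ over $\phi$. With probability $1-\delta$, Algorithm~\ref{algo-margin} learns every target to error $\eps$ and learns only
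\[
O\big(1/(\gamma^2\eps)\big)+3b
\]
of them from scratch, each to error $\acc=\Theta(\gamma\eps)$. It draws $O(\log(m/\delta)/(\gamma^2\eps))$ labeled examples per problem. Its time per problem is polynomial in $1/\gamma$, $1/\eps$, $b$ and $\log(m/\delta)$.
\end{theorem}
\begin{proof}
Run each attempt and each of Steps 2(b) and 2(c) with failure probability $\delta/(3m)$, and assume they all behave as promised. Then every hypothesis has error at most $\eps$, and the label bound follows from Lemmas~\ref{lem:attempt} and~\ref{lem:perceptron}. Consider a problem $f$ on which the attempt fails. We show three things.

First, the residual has mass $p>\alpha$. By Lemma~\ref{lem:residual}(a) we have $v=\theta w^*$, so part (b) reads
\begin{equation}\label{eq:mass}
\tfrac12L_h(2w^*\cdot\tphi)+\theta\|w^*\|^2\le p .
\end{equation}
If $p\le\alpha$, then $\|2w^*\|\le2\sqrt{\alpha/\theta}=B$, and \eqref{eq:swap} gives $L_f(2w^*\cdot\tphi)\le2\alpha+2B\acc=4\alpha$. The attempt would then have succeeded.

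Second, the potential rises by at most $\theta$. Let $\psi^\circ=g/(2\sqrt p)$. Then $\|\psi^\circ\|_D\le1/2$, and by \eqref{eq:mass},
\[
\|\E[\psi^\circ\tphi]\|=\frac{\theta\|w^*\|}{2\sqrt p}\le\frac{\sqrt\theta}{2}.
\]
Hence $\|\psi\|_D\le0.51$. Also $\tphi$ is within $\xi$ of the normalization $\phi_{G^*}$ of the old list, so $\|\E[\psi\,\phi_{G^*}]\|\le\sqrt\theta/2+2\xi=0.52\sqrt\theta$. Thus Lemma~\ref{lem:step} applies.

Third, if $f$ has margin $\gamma$ over $\phi$, then $\|\E[\psi\phi]\|^2\ge1.5\,\theta$. Let $\sigma=u\cdot\phi/\gamma$ be as in Definition~\ref{def:margin}. By \eqref{eq:swap} we have $L_h(\sigma)\le\alpha/4+2\acc/\gamma\le0.45\alpha$. Lemma~\ref{lem:residual}(c) and $p>\alpha$ now give
\begin{equation}\label{eq:hidden}
\E[g\sigma]\ge0.55\,p .
\end{equation}
So $\|\E[g\phi]\|\ge\gamma p/2$, and $\|\E[\psi^\circ\phi]\|\ge\gamma\sqrt\alpha/4=1.25\sqrt\theta$. Subtracting $\xi$ gives $\|\E[\psi\phi]\|\ge1.24\sqrt\theta$, as needed.

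After $T$ failures, Lemma~\ref{lem:certificate} and the last two facts give
\[
1.5\,\theta\,(T-b)\ \le\ \sum_{i\le T}\|\E[\psi_i\phi]\|^2\ \le\ \E\lambda^*\ \le\ P(\Psi)\ \le\ 1+\theta T .
\]
Therefore $T\le2/\theta+3b$. We have also checked that $p>\alpha$ before each Step 2(b), and that $P(\Psi)\le1+\theta T$ before each Step 2(c). These are the conditions under which Lemma~\ref{lem:compute} implements the two steps in polynomial time.
\end{proof}

\begin{note}
The algorithm never refers to $\phi$, so the bound holds for whichever map makes it smallest. In this sense the learned features compete with all kernels at once. Note also that errors in the rules do not accumulate. The error of a rule enters the proof only when its own residual is created, and the potential is defined by the functions actually stored.
\end{note}

\subsection{Applications}

Any consistent learner for a class of VC dimension $d$ reaches error $\acc$ from $\tilde O(d/\acc)$ examples. The class could consist of all networks of a given architecture, for example, with $\phi$ their shared last hidden layer.

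\begin{corollary}\label{cor:vc}
Suppose the targets lie in a class of VC dimension $d$ and have margin $\gamma$ over a common feature map. They can be learned from $\tilde O(d/(\gamma^3\eps^2)+m/(\gamma^2\eps))$ labeled examples in total, in polynomial time plus $O(1/(\gamma^2\eps))$ calls to an algorithm that finds a member of the class consistent with a single task.
\end{corollary}

Next let $X=\{0,1\}^n$, and let each target be a conjunction of some of $k$ hidden monomials $c_1,\ldots,c_k$. For this setting \cite{BBV15} gives a bound of $\tilde O((n^2+k)n/\eps+mk/\eps)$ examples. It assumes a product distribution, balanced targets, and an anchor variable in each monomial. All three assumptions can be removed, at the cost of a factor $k$ per problem.

\begin{corollary}\label{cor:conj}
For any distribution and any $k$ hidden monomials, a sequence of $m$ conjunctions of them can be learned in polynomial time from $\tilde O(nk^3/\eps^2+mk^2/\eps)$ labeled examples.
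\end{corollary}
\begin{proof}
The conjunction of $\{c_j:j\in S\}$ is the sign of $\frac12-\sum_{j\in S}(1-c_j)$. So it has margin $1/(2k+2)$ over $\phi=(1,1-c_1,\ldots,1-c_k)/\sqrt{k+1}$. Conjunctions have VC dimension $O(n)$ and a consistent one can be found in polynomial time. Now apply Corollary~\ref{cor:vc}.
\end{proof}

\section{Life-long Learning of Sparse Combinations}\label{se:sparse}

We now allow many hidden maps $\phi^1,\ldots,\phi^r$. By Definition~\ref{def:margin}, a target may divide a total weight of $1$ among them. If each map is a single feature, this covers sparse combinations from a large dictionary. If each target uses one map, it covers $r$ different types of problems, as in the unions of subspaces of \cite{BBV15}. We could concatenate the maps and apply Theorem~\ref{thm:margin} with margin $\gamma/\sqrt r$, but then each problem would need a number of labels linear in $r$. To get $\log r$ we use the residuals themselves as features, and regularize in $\ell_1$.

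\begin{algorithm}
{\bf Input}: $m,\gamma,\eps,\delta$. Set $\mu=\gamma^2\alpha^2/10$, $B=2\alpha/\mu$, $\acc=\alpha/B$ and $\xi=\mu/10$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Let $\tphi=(g_1,\ldots,g_T)$ be a list of functions, initially empty.
\item For each problem, attempt it over $\tphi$ using Lemma~\ref{lem:perceptron}(ii). If the attempt fails:
\begin{enumerate}
\item Learn a rule $h$ from scratch, and use it as the hypothesis for this problem.
\item Let $g$ be the residual of $h$ against $\tphi$ for $R(w)=\mu\|w\|_1$. Append to $\tphi$ a function $g_{T+1}:X\to[-1,1]$ with $\|g_{T+1}-g\|_D\le\xi$.
\end{enumerate}
\end{enumerate}
{\bf Output}: a hypothesis for each problem.
\caption{Life-long learning over many hidden feature maps}\label{algo-sparse}
\end{algorithm}

\begin{theorem}\label{thm:sparse}
Let $D$ be any distribution, and suppose all targets have margin $\gamma$ over $\phi^1,\ldots,\phi^r$. With probability $1-\delta$, Algorithm~\ref{algo-sparse} learns every target to error $\eps$ and learns only $O(r/(\gamma^2\eps))$ of them from scratch. It runs in polynomial time, and the number of labeled examples it draws per problem is
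\[
O\left(\frac{1}{\gamma^4\eps^3}\,\log\frac{r}{\gamma\eps}\,\log\frac m\delta\right).
\]
\end{theorem}
\begin{proof}
As before, assume that all randomized steps behave as promised, and consider a failure. Lemma~\ref{lem:residual}(a) gives $\|v\|_\infty\le\mu$ and $w^*\cdot v=\mu\|w^*\|_1$. If $p\le\alpha$, then part (b) and \eqref{eq:swap} give $\|2w^*\|_1\le B$ and $L_f(2w^*\cdot\tphi)\le4\alpha$, and the attempt would have succeeded. So $p>\alpha$. Since $\acc\le\gamma\alpha/10$, inequality \eqref{eq:hidden} holds for the score $\sigma$ of Definition~\ref{def:margin}. Hence $\|\E[g\phi^j]\|\ge0.55\gamma p$ for some $j$. Charge the failure to this $j$.

Let $p_i$ be the mass at the $i$th failure and let $\psi_i=g_i/p_i$. Allowing for the tolerance $\xi$, we have
\[
\|\psi_i\|_D^2\le\frac{(\sqrt{p_i}+\xi)^2}{p_i^2}\le\frac{1.21}{\alpha},\qquad
|\E[\psi_i\psi_{i'}]|\le\frac{\mu+\xi}{\alpha^2}=0.11\gamma^2\quad(i'<i),
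\]
and $\|\E[\psi_i\phi^j]\|\ge\gamma/2$ if $i$ is charged to $j$. Suppose $N$ failures are charged to $j$. By Gershgorin's theorem, the Gram matrix of their $\psi_i$'s has norm at most $1.21/\alpha+0.11\gamma^2N$. Lemma~\ref{lem:certificate}, with $\lambda$ equal to this constant, gives
\[
N\gamma^2/4\le1.21/\alpha+0.11\gamma^2N .
\]
So $N\le9/(\gamma^2\alpha)$, and there are at most $9r/(\gamma^2\alpha)$ failures. The other claims follow from Lemmas~\ref{lem:attempt}, \ref{lem:perceptron} and~\ref{lem:compute}, with $B=20/(\gamma^2\alpha)$.
\end{proof}

A conjunction or disjunction of at most $k$ out of $r$ Boolean features has margin $1/(2k+1)$ over $r+1$ one-dimensional maps, by the formula in the proof of Corollary~\ref{cor:conj}. Here is one use of this. Suppose the targets are DNF formulas under the uniform distribution, each with at most $k$ terms taken from a common pool of $r$. Jackson's algorithm \cite{Jackson97} learns any one of them in polynomial time with membership queries, but it does not output the terms. By Theorem~\ref{thm:sparse}, queries are needed for only $O(rk^2/\eps)$ of the formulas. All the others are learned in polynomial time from random examples.

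\subsection{Sparse Boolean Autoencoders without Anchors}

Consider images in $\{0,1\}^n$, each of which is the bitwise OR of at most $k$ out of $r$ hidden pieces. If each piece is identified by an anchor set of $c$ pixels, \cite{BBV15} finds an exact sparse autoencoder in time polynomial in $n^c$. We can do without anchors if we accept an error on a small fraction of the pixels, and a decoder that thresholds a sum.

\begin{corollary}
There is a randomized polynomial-time algorithm that reads such images in a single pass and builds a dictionary of $O(rk^2/\eps)$ vectors in $[-1,1]^n$. It encodes each image, on arrival, as a linear combination of $O(k^4\eps^{-2}\log(1/\eps))$ dictionary vectors whose sign gives the image on all but $\eps n$ pixels.
\end{corollary}
\begin{proof}
Regard each image as a target $f:\{1,\ldots,n\}\to\{-1,1\}$ under the uniform distribution, and run Algorithm~\ref{algo-sparse} with $\gamma=1/(2k+1)$. Learning from scratch just returns $f$. Replace each attempt by a linear program that looks for $w$ with $\|w\|_1\le B$ and $L_f(w\cdot\tphi)\le4\alpha$. The proof of Theorem~\ref{thm:sparse} still bounds the number of failures by $O(rk^2/\eps)$. The dictionary consists of the $g_i$ and the images that failed, and those images encode themselves.

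For any other image, $f\,w\cdot\tphi\ge1/2$ on all but an $8\alpha$ fraction of the pixels. Sample $O(B^2\log(1/\eps))$ indices $i$ with probability proportional to $|w_i|$, and sum the vectors $\sign(w_i)g_i$. By Hoeffding's inequality, the sum has the wrong sign at each such pixel with probability at most $\eps/4$. The expected error is below $\eps/2$, so we can resample until the error is at most $\eps$.
\end{proof}

\section{Life-long Learning of Halfspaces without a Margin}\label{se:nomargin}

We now assume only that $f_t(x)=\sign(u_t\cdot\phi(x))$ for some $\phi:X\to\R^k$, where $\sign(0)=1$. A residual may then have arbitrarily small correlation with $\phi$, so we argue differently. The internal representation of $x$ will simply be the list of predictions that the stored rules make on $x$.

Let $s$ be the least integer with $s\ge2k$ and $2k\log_2(8es/k)\le\eps s/50$, so that $s=O((k/\eps)\log(1/\eps))$. Let $\mathcal M$ be the set of $s\times s$ matrices of the form $(\sign(u_i\cdot z_j))$ with $u_i,z_j\in\R^k$. By Warren's theorem \cite{Warren68,GJ95}, $M$ polynomials of degree $d$ in $N\le M$ real variables have at most $(8edM/N)^N$ sign patterns, zeros included. Hence
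\begin{equation}\label{eq:warren}
\log_2|\mathcal M|\le2ks\log_2(8es/k)\le\eps s^2/50 .
\end{equation}
The set $\mathcal M$ does not depend on $\phi$. It can be listed in time $2^{\mathrm{poly}(s)}$ by a decision procedure for the existential theory of the reals \cite{Renegar92}.

To label an example, we place it in a table whose rows are the stored rules followed by the current problem. We then fill in the missing entry by a weighted majority vote \cite{LW94} over $\mathcal M$. By \eqref{eq:warren}, the vote cannot do badly on every row.

\begin{algorithm}
{\bf Input}: $m,k,\eps,\delta$. Set $\acc=\eps/100$.

For each problem $f$, with rules $h_1,\ldots,h_{i-1}$ stored so far:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Attempt the problem with the following procedure.
\begin{enumerate}
\item Choose $j\in\{1,\ldots,s\}$ uniformly. Draw labeled examples $x_1,\ldots,x_{j-1}$ and unlabeled examples $x_{j+1},\ldots,x_s$.
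\item To classify $x$, set $x_j=x$. Form a partial table with $h_l(x_c)$ in position $(l,c)$ for all $l<i$ and all $c$, and with $f(x_c)$ in position $(i,c)$ for $c<j$.
\item Give each matrix in $\mathcal M$ weight $2^{-e}$, where $e$ is the number of its disagreements with the table. Predict the weighted majority of the entries in position $(i,j)$.
\end{enumerate}
\item If the attempt fails, learn a rule $h_i$ from scratch, use it for this problem, and store it.
\end{enumerate}
{\bf Output}: a hypothesis for each problem.
\caption{Life-long learning of halfspaces over $k$ hidden features}\label{algo-nomargin}
\end{algorithm}

\begin{theorem}\label{thm:nomargin}
Let $D$ be any distribution, and suppose all targets are halfspaces over some $\phi:X\to\R^k$. With probability $1-\delta$, Algorithm~\ref{algo-nomargin} learns every target to error $\eps$ and learns only $O((k/\eps)\log(1/\eps))$ of them from scratch, each to error $\eps/100$. It draws $O((k/\eps)\log(1/\eps)\log(m/\delta))$ labeled examples per problem. Each prediction takes time $2^{\mathrm{poly}(k/\eps)}$.
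\end{theorem}
\begin{proof}
Assume that all attempts behave as in Lemma~\ref{lem:attempt}, with $\delta'=\delta/m$. We need only show that there are fewer than $s$ failures. Suppose not, and fix the first $s$ failing targets $f^1,\ldots,f^s$ and their rules $h_1,\ldots,h_s$.

For the analysis, draw new points $x_1,\ldots,x_s$ from $D$. Let $n_i$ be the number of columns $j$ at which the vote for position $(i,j)$, with $f=f^i$, differs from $f^i(x_j)$. Then $\E n_i/s$ is exactly the expected error of the procedure on $f^i$. That attempt failed, so $\E n_i>\eps s/8$.

Let $d_i$ be the number of columns $c$ with $h_i(x_c)\ne f^i(x_c)$. Let $Z_i$ be the total weight of $\mathcal M$ when rows $1,\ldots,i$ are filled in using the rules. Starting from total weight $Z_{i-1}$, fill in row $i$ from left to right with the true labels. Each wrong vote removes at least a quarter of the weight. Replacing these labels by those of $h_i$ multiplies each weight by at most $2^{d_i}$. Thus
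\[
Z_i\le2^{d_i}(3/4)^{n_i}Z_{i-1}.
\]
Also $Z_0=|\mathcal M|$, and $Z_s\ge2^{-\sum_id_i}$ because the matrix $(f^i(x_c))$ belongs to $\mathcal M$. Since $1/\log_2(4/3)<2.5$, we get
\[
\sum_in_i\le2.5\Big(\log_2|\mathcal M|+2\sum_id_i\Big).
\]
Taking expectations and using \eqref{eq:warren} and $\E d_i\le\eps s/100$ gives $\sum_i\E n_i\le\eps s^2/10$. This contradicts $\sum_i\E n_i>\eps s^2/8$.
\end{proof}

Taking $\phi$ to be linear, and learning from scratch by linear programming, we obtain the following.

\begin{corollary}
Under any common distribution on $\R^n$, a sequence of $m$ halfspaces whose normal vectors span a $k$-dimensional subspace can be learned from $\tilde O(nk/\eps^2+mk/\eps)$ labeled examples. Between problems the learner remembers only $\tilde O(k/\eps)$ halfspaces.
\end{corollary}

\section{Lower Bounds}\label{se:lower}

The label bounds of Theorems~\ref{thm:margin} and~\ref{thm:nomargin} are tight up to logarithmic factors even when $\phi$ is known. Indeed, $d$ orthonormal vectors are shattered with margin $1/\sqrt d$. For a suitable distribution on $d\ge2$ shattered points, a random target needs $\Omega(d/\eps)$ examples \cite{EHKV89}, and we can choose the targets independently. We now show that the numbers of calls are tight as well, no matter how many labels per problem are allowed.

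\begin{theorem}\label{thm:lower}
Let $\eps\le1/8$ and $A=\lfloor1/(8\eps)\rfloor$. For all positive integers $r,d,s$ there are a distribution $D$ and a random sequence of $rdA$ targets with the following properties.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The targets fall into $r$ groups. Those in a group have margin $1/(4\sqrt d)$ over a common feature map, and are also halfspaces over a common set of $d+3$ features.
\item For any learner that draws at most $s$ labeled examples per problem, the probability that it reaches error $\eps$ on some problem without learning that problem from scratch is at most $1/100$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $D$ be uniform on $A$ blocks of $N$ points each, and let $a(x)\in\{1,\ldots,A\}$ be the block of $x$. Independently for each group and each $x$, choose $y(x)\in\{-1,1\}^d$ uniformly. The group has one target for each pair $(a,j)$. It equals $y_j(x)$ on block $a$ and $1$ elsewhere.

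This target is the sign of $y_j(x)+2(a(x)-a)^2$, which is linear in the features $(y(x),1,a(x),a(x)^2)$. It is also the sign of $u\cdot\phi(x)$ for
\[
\phi(x)=\frac1{\sqrt2}\Big(\frac{e_{a(x)}\otimes y(x)}{\sqrt d},\ 1\Big),\qquad
u=\frac1{\sqrt2}\Big(e_a\otimes e_j,\ \frac1{2\sqrt d}\Big),
\]
and here $\|\phi(x)\|=1$, $\|u\|\le1$ and $|u\cdot\phi(x)|\ge1/(4\sqrt d)$. This proves (1).

For (2), let the single-task learner return the target itself. The targets are mutually independent. So on a problem not learned from scratch, at least $N-s$ labels in the relevant block are uniformly random given everything the learner has seen. Error $\eps$ allows at most $\eps AN\le N/8$ mistakes. The probability of making so few tends to $0$ as $N\to\infty$, and a union bound over the problems finishes the proof.
\end{proof}

Taking $d=\lfloor1/(16\gamma^2)\rfloor$ for $\gamma\le1/4$ shows that $\Omega(r/(\gamma^2\eps))$ calls are needed, which matches Theorems~\ref{thm:margin} and~\ref{thm:sparse}. Taking $r=1$ and $d=k-3$ for $k\ge4$ shows that $\Omega(k/\eps)$ calls are needed in Theorem~\ref{thm:nomargin}. The same argument shows that the distributions must be related. If all problems have the same random target but disjoint large supports, then $k=\gamma=1$ and yet every problem must be learned from scratch.

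\section{Discussion and Open Problems}

We have shown that, over a common distribution, life-long learning of linear separators reduces to single-task learning whatever the shared features may be. The learner never identifies those features. It builds a substitute from the behavior of a small number of its own classifiers, and in the large-margin case the substitute supports learning at essentially the same rate.

The main question we leave open is whether Theorem~\ref{thm:nomargin} can be achieved in time polynomial in $k$ and $1/\eps$. When $X$ is finite, this is a problem about completing a matrix of sign-rank $k$ from random entries. A second question is whether the factor $\gamma^{-4}$ in Theorem~\ref{thm:sparse} can be reduced in polynomial time to the $\gamma^{-2}$ that suffices when the features are known. Finally, it would be interesting to know how far the input distributions can drift from one problem to the next before some model of the features becomes necessary.

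\begin{thebibliography}{99}\setlength{\itemsep}{0pt}\small
\bibitem{BBTUZ23} K.~Bairaktari, G.~Blanc, L.-Y. Tan, J.~Ullman, and L.~Zakynthinou. Multitask learning via shared features: Algorithms and hardness. In \emph{COLT}, 2023.
\bibitem{BBV06} M.-F. Balcan, A.~Blum, and S.~Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. \emph{Machine Learning}, 65, 2006.
\bibitem{BBV15} M.-F. Balcan, A.~Blum, and S.~Vempala. Efficient representations for life-long learning and autoencoding. In \emph{COLT}, 2015. arXiv:1411.1490.
\bibitem{BSS12} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Computing}, 41, 2012.
\bibitem{Baxter00} J.~Baxter. A model of inductive bias learning. \emph{JAIR}, 12, 2000.
\bibitem{BT19} A.~Bhaskara and W.~M. Tai. Approximate guarantees for dictionary learning. In \emph{COLT}, 2019.
\bibitem{CLV22} X.~Cao, W.~Liu, and S.~Vempala. Provable lifelong learning of representations. In \emph{AISTATS}, 2022.
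\bibitem{EHKV89} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82, 1989.
\bibitem{Feldman12} V.~Feldman. A complete characterization of statistical query learning with applications to evolvability. \emph{JCSS}, 78, 2012.
\bibitem{Forster02} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{JCSS}, 65, 2002.
\bibitem{Gentile03} C.~Gentile. The robustness of the $p$-norm algorithms. \emph{Machine Learning}, 53, 2003.
\bibitem{GJ95} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem{HKS12} E.~Hazan, S.~Kale, and S.~Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In \emph{COLT}, 2012.
\bibitem{HPP16} M.~Herbster, S.~Pasteris, and M.~Pontil. Mistake bounds for binary matrix completion. In \emph{NIPS}, 2016.
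\bibitem{Jackson97} J.~Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. \emph{JCSS}, 55, 1997.
\bibitem{LW94} N.~Littlestone and M.~Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108, 1994.
\bibitem{MPR13} A.~Maurer, M.~Pontil, and B.~Romera-Paredes. Sparse coding for multitask and transfer learning. In \emph{ICML}, 2013.
\bibitem{NJLS09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optimization}, 19, 2009.
\bibitem{PB15} A.~Pentina and S.~Ben-David. Multi-task and lifelong learning of kernels. In \emph{ALT}, 2015.
\bibitem{PU16} A.~Pentina and R.~Urner. Lifelong learning with weighted majority votes. In \emph{NIPS}, 2016.
\bibitem{Renegar92} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals. \emph{J. Symbolic Computation}, 13, 1992.
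\bibitem{SAJ04} N.~Srebro, N.~Alon, and T.~Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In \emph{NIPS}, 2004.
\bibitem{Szorenyi09} B.~Sz\"or\'enyi. Characterizing statistical query learning: Simplified notions and proofs. In \emph{ALT}, 2009.
\bibitem{TM95} S.~Thrun and T.~Mitchell. Lifelong robot learning. \emph{Robotics and Autonomous Systems}, 15, 1995.
\bibitem{TSF10} L.~Torresani, M.~Szummer, and A.~Fitzgibbon. Efficient object category recognition using classemes. In \emph{ECCV}, 2010.
\bibitem{WZV25} Z.~Wang, C.~Zhang, and R.~K. Vinayak. Bridging lifelong and multi-task representation learning via algorithm and complexity measure. arXiv:2511.01847, 2025.
\bibitem{Warren68} H.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133, 1968.
\end{thebibliography}

\appendix
\section{Computing residuals and normalizations from unlabeled data}

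\begin{lemma}\label{lem:compute}
Each of the following can be done with probability $1-\delta'$ from unlabeled examples, in time polynomial in $T$, $1/\gamma$, $1/\eps$ and $\log(1/\delta')$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Step 2(b) of Algorithm~\ref{algo-sparse}.
\item Step 2(b) of Algorithm~\ref{algo-margin}, provided $p>\alpha$. The result satisfies $|\psi|\le\alpha^{-1/2}$.
\item Step 2(c) of Algorithm~\ref{algo-margin}, provided $P(\Psi)\le1+\theta T$ and all $|\psi_i|\le\alpha^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the standard guarantee for projected stochastic gradient descent \cite{NJLS09}. Suppose a convex function on a convex set of diameter $\Delta$ has unbiased subgradient estimates of norm at most $H$. Then the average of $N$ iterates is within $O(\Delta H\sqrt{\log(1/\delta')/N})$ of the minimum value, with probability $1-\delta'$.

(1) We have $R(w^*)\le J(0)=1/2$, so for either regularizer $w^*$ lies in a Euclidean ball of polynomial radius. One unlabeled example $x$ gives the estimate $-g_w(x)\tphi(x)$ of the gradient of the first term of $J$. So for any inverse polynomial $\zeta$ we can find $w$ with $J(w)-J(w^*)\le\zeta^2/2$. By Lemma~\ref{lem:residual}(d), $\|g_w-g\|_D\le\zeta$. Take $\zeta=\xi$ and append $g_w$.

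(2) Do the same with $\zeta=\xi\alpha^{3/2}/4$, and estimate $\E|g_w|$ to within $\zeta$ by sampling. The estimate $\hat p$ has $|\hat p-p|\le2\zeta$, so $\hat p\ge\alpha/2$. Let $\psi=g_w/(2\sqrt{\hat p})$. Then $|\psi|\le\alpha^{-1/2}$, and
\[
\Big\|\psi-\frac g{2\sqrt p}\Big\|_D\le\frac{\zeta}{2\sqrt{\hat p}}+\frac12\big|\hat p^{-1/2}-p^{-1/2}\big|\le3\zeta\alpha^{-3/2}\le\xi .
\]

(3) By Lemma~\ref{lem:dual}, $G^*=\theta(I-C_{\lambda^*})^{-1}\succeq\theta I$. Since $\Psi^\top G^*\Psi\le(\lambda^*)^2$, we also have
\[
\tr\,G^*=\theta T+\tr(G^*C_{\lambda^*})\le\theta T+\E\lambda^*\le1+2\theta T=:\Lambda .
\]
So $G^*$ lies in the set $\{G:\theta I\preceq G\preceq\Lambda I\}$, onto which we can project by clipping eigenvalues. On this set $-F$ is $(\theta/\Lambda^2)$-strongly convex in the Frobenius norm. One unlabeled example gives the estimate $\Psi(x)\Psi(x)^\top/\lambda_G(x)-I+\theta G^{-1}$ of $\nabla F$, which has polynomial norm. Hence we can find $G$ in the set within any inverse polynomial distance of $G^*$. Projection onto the unit ball does not increase distances, so for every $x$,
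\[
\|\phi_G(x)-\phi_{G^*}(x)\|\le\|G^{1/2}-(G^*)^{1/2}\|\,\|\Psi(x)\|\le\frac{\|G-G^*\|}{2\sqrt\theta}\sqrt{T/\alpha},
\]
where the matrix norms are operator norms. This can therefore be made at most $\xi$.
\end{proof}

\end{document}
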